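# Super-Resolution of Mutually Interfering Positive Sources under Astigmatic Gaussian Blur, without Separation

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how to recover the positions and depths of $K$ positive point sources from one two-dimensional image, when each depth has its own Gaussian point spread function. Suppose that the specimen is bounded and that the two variances are $C^1$ functions of depth whose derivatives have strictly opposite signs, as in astigmatic microscopy. We prove that nonnegative least squares over all measures recovers every configuration exactly, once the number of pixels exceeds a threshold depending only on $K$ and the instrument. No separation and no randomness are needed. At noise level $\varepsilon$, the transport error is $O(\varepsilon^{1/(2K)})$ in depth and $O(\varepsilon^{1/(4K)})$ laterally. For smooth calibrations, the depth exponent is sharp for this program. The pixel threshold is not explicit in general, but $(4K+1)^2$ pixels suffice for sufficiently small specimens. For full images and an unbounded field of view, opposite strict monotonicity of the variances is necessary and sufficient for exact recovery.

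## I. Introduction

A sensor often records a sum of point sources, each blurred by a point spread function (PSF) that depends on the channel it belongs to. One then has to find both the location and the channel of every source. We consider the signal

$$
y_\mu(t)=\int g_{v(z)}(t-\tau)\,d\mu(\tau,z),\qquad 
g_v(t)=\prod_{l=1}^2\frac{e^{-t_l^2/(2v_l)}}{\sqrt{2\pi v_l}},\qquad t\in\mathbb R^2, \tag{1}
$$

where $\mu=\sum_{k=1}^K a_k\delta_{(\tau_k,z_k)}$. The $k$th source has amplitude $a_k>0$, location $\tau_k\in\mathbb R^2$ and channel $z_k\in[0,1]$. The calibration $v=(v_1,v_2):[0,1]\to(0,\infty)^2$ is known.

**Three-dimensional single-molecule imaging:** Here the channel is the depth of a fluorophore. A cylindrical lens makes the PSF widen along one axis and narrow along the other as the depth changes [3]. We express this by the assumption

$$
v\in C^1([0,1]),\qquad v_1'>0>v_2'. \tag{A}
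$$

The usual defocus curves $s^2(1+(z\pm c)^2/d^2)$ satisfy (A) on any closed interval strictly between the two focal planes. There is a continuum of channels, and neighboring channels have almost identical PSFs.

### A. Related Work and Contributions

Li and Chi [1], [2] proposed convex demixing with this application in view. Their guarantees cover two channels with random-phase PSFs and sources that are separated within each channel. In [2] they ask for guarantees with deterministic PSFs. Chrétien and Tyagi [4] treat finitely many Gaussian kernels by a matrix pencil method, again for separated sources. Denoyelle et al. [5] study convex recovery for the astigmatic model numerically. The closest guarantee is that of Giard, De Castro and Marteau [6]. It allows unknown diagonal covariances, but its parameter estimates require separated components.

For a single PSF, positivity is known to remove the need for separation [7]–[10], and the noise exponent $1/(2K)$ appears in [9], [11]. The standard certificates are products of squares or come from Chebyshev systems. With unknown widths, every certificate must solve a heat equation, and products of solutions are generally not solutions. The same equation makes a change of width resemble the splitting of a source [12], and Poon and Peyré [13] observe the resulting difficulty for convex super-resolution. Statistical rates for Gaussian mixtures with unknown covariances are studied in [12], [14], [15] for fits with a bounded number of components. A convex program has to exclude all positive measures.

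We show that astigmatism alone overcomes this obstruction, uniformly over all configurations of $K$ sources. Unlike [1], we need positive amplitudes and a two-dimensional image, both of which hold in fluorescence microscopy.

The main observation is that, for a linear calibration, squared moduli of certain *complex* heat polynomials are valid certificates. We glue these together across all scales at which sources can cluster. Induction over clusters follows an idea of Heinrich and Kahn [16], and weighting variances as squared lengths is familiar from [12]. Removing extreme components by means of transforms goes back to Teicher [17]; see also [18] for continuous mixtures.

### B. Organization

Section II states the results, and Section III proves the main theorem. Section IV proves the remaining statements, and Section V concludes. We write $|\sigma|$ for the variation of a signed measure and $\|\sigma\|_{TV}$ for its total variation. Positive constants $c,C$ may change from line to line.

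## II. Super-Resolution under Astigmatic Blur

The specimen is $\mathcal X=\mathcal F\times[0,1]$, where $\mathcal F\subset\mathbb R^2$ is a closed square. The detector is any fixed axis-parallel square $\Omega$, divided into $M\times M$ equal pixels. Let $\Phi_M\mu\in L^2(\Omega)$ be the function whose value on each pixel is the average of $y_\mu$ over that pixel. Given $y=\Phi_M\mu^\star+e$ with $\|e\|_2\le\varepsilon$, consider the convex program

$$
\hat\mu\in\operatorname*{argmin}_{\nu\ge0\ \text{on }\mathcal X}\ \|\Phi_M\nu-y\|_2. \tag{2}
$$

It uses neither $K$ nor $\varepsilon$. A minimizer exists by weak compactness, because $\|\Phi_M\nu\|_2$ controls the mass of $\nu$.

Put $d((\tau,z),(\tau',z'))=\max(|\tau-\tau'|,|z-z'|^{1/2})$. We measure the error by the transport cost

$$
\mathcal W_r(\mu,\nu)=\inf_\pi\Big\{\int d^{\,r}\,d\pi+\|\mu-\pi_1\|_{TV}+\|\nu-\pi_2\|_{TV}\Big\},
$$

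where $\pi$ ranges over positive measures on $\mathcal X^2$ with marginals $\pi_1\le\mu$ and $\pi_2\le\nu$. For probability measures, this is comparable to the $r$th power of the $r$-Wasserstein distance.

**Theorem 1.** *Assume (A). For every $K$ there are $M_0$ and $C$, depending only on $K,v,\mathcal F,\Omega$, with the following property. If $M\ge M_0$, $\mu$ is a positive measure on $\mathcal X$ supported on at most $K$ points, and $\nu$ is any finite positive measure on $\mathcal X$, then*

$$
\mathcal W_{4K}(\mu,\nu)\le C\,\|\Phi_M\mu-\Phi_M\nu\|_2. \tag{3}
$$

*More generally, let $1\le L\le K$ and $\Delta>0$. If every set of diameter at most $\Delta$ contains at most $L$ atoms of $\mu$, then (3) holds with $\mathcal W_{4L}$, where $M_0$ and $C$ also depend on $\Delta$.*

Every solution of (2) has $\|\Phi_M(\hat\mu-\mu^\star)\|_2\le2\varepsilon$. Hence $\hat\mu=\mu^\star$ when $\varepsilon=0$. In general, for each $s\in(0,1]$, all but $O(\varepsilon s^{-4K})$ of the mass is recovered within lateral distance $s$ and depth distance $s^2$. The constants do not depend on the amplitudes or on the distances between sources.

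The next theorem identifies the calibrations for which positivity determines the sources.

**Theorem 2.** *Let $v$ be continuous and injective. The following are equivalent.*

1. *One of $v_1,v_2$ is strictly increasing and the other is strictly decreasing.*
2. *Every finitely supported positive $\mu$ is the only finite positive measure on $\mathbb R^2\times[0,1]$ with image $y_\mu$.*

*If these conditions fail, uniqueness already fails for a single source.*

In two regimes the number of measurements is explicit.

**Theorem 3.** *Assume (A), and let $\mu,\nu$ be as in the first part of Theorem 1. The constants below depend only on $K,v,\mathcal F,\Omega$.*

*(a) There is $r>0$ such that (3) holds with $M=4K+1$ whenever $\mu$ and $\nu$ are supported in a common set of diameter at most $r$.*

*(b) If $v([0,1])$ is a line segment, then on the whole specimen*

$$
\mathcal W_{4K}(\mu,\nu)\le C\max_{k+l\le4K}\Big|\int_{\mathbb R^2} t_1^kt_2^l\,(y_\mu-y_\nu)\,dt\Big|.
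$$

*Remark 1 (sharpness).* Section IV-C proves the following.

- Exact recovery of all $K$-source signals needs $M\ge2K+1$.
- The moment order $4K$ in Theorem 3(b) cannot be lowered.
- If $v\in C^{2K}$, the index $4K$ in (3) cannot be lowered, and (2) can make depth errors of order $\varepsilon^{1/(2K)}$. Even an algorithm that knows $K$ has worst-case depth error at least $c\,\varepsilon^{1/(2K-1)}$.

*Remark 2 (limits).* The quantities $M_0$, $r$ and $C$ come from compactness, and we do not bound their dependence on $K$. We do not claim that the lateral exponent $1/(4K)$ is optimal.

## III. Proof of Main Result

### A. Optimality Conditions using Dual Polynomials

Represent a source by $p=(\tau,v)\in\mathbb R^2\times\mathbb R^2$, allowing negative variances. Put

$$
|p|_*=\max(|\tau|,|v|^{1/2}),\qquad D_r(\tau,v)=(r\tau,r^2v),
$$

and let $B(a,r)$ be the closed ball of the metric $|p-p'|_*$. Under (A), the specimen is identified with $X=\{(\tau,v(z)):(\tau,z)\in\mathcal X\}$, and this metric is comparable to $d$.

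For a signed measure $\sigma$, write $\mathcal W_r(\sigma)$ for the cost between its negative and positive parts in this metric. Leaving common mass in place shows that $\mathcal W_r(\mu,\nu)\le C\mathcal W_r(\nu-\mu)$.

Call a smooth function $u$ *caloric* if $\partial_{v_l}u=\frac12\partial_{\tau_l}^2u$ for $l=1,2$. Examples are $p\mapsto g_v(t-\tau)$, the exponentials

$$
e_\xi(p)=\exp\big(\xi\cdot\tau+\tfrac12\xi_1^2v_1+\tfrac12\xi_2^2v_2\big),\qquad \xi\in\mathbb C^2,
$$

and the *extension* $\exp(\frac12v_1\partial_1^2+\frac12v_2\partial_2^2)P(\tau)$ of a polynomial $P$. For positive variances, this extension equals $\int P(t)g_v(t-\tau)\,dt$. Every caloric polynomial is the extension of its restriction to $v=0$.

In degrees, the variables $v_l$ count twice. Let $\mathcal H_n$ be the space of real caloric polynomials of degree at most $n$, with $\|h\|$ the largest absolute coefficient. This space is invariant under translations and dilations. For real caloric $u$, the Taylor polynomial $T_n^au$ of degree $n$ at $a$ lies in $\mathcal H_n$. It is determined by the $\tau$-derivatives of order at most $n$ at $a$. Put

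$$
m_n(\sigma)=\sup\Big\{\Big|\int h\,d\sigma\Big|:h\in\mathcal H_n,\ \|h\|\le1\Big\}.
$$

Bounded translations change $m_n$ by bounded factors.

A *list* $\Upsilon=(p_1,\dots,p_K)$, with repetitions allowed, has *radius* $\delta=\max_k|p_k-p_1|_*$ and *weight*

$$
w(p)=\prod_{k=1}^K|p-p_k|_*^4 .
$$

A set is *$\eta$-flat* if the variance difference $(b_1,b_2)$ of any two of its points satisfies $|b_1+b_2|\le\eta|(b_1,b_2)|$. Translations and dilations preserve this property. The model case is $V=\{v_1+v_2=0\}$.

**Proposition 1.** *For each $K$ there are $\eta,C>0$ such that, for every $\eta$-flat list with $p_1=0$ and $\delta\le1$, and every compactly supported signed measure $\sigma$,*

$$
\mathcal W_{4K}(\sigma)\le C\Big(m_{4K-1}(\sigma)+\int w\,d|\sigma|\Big).
$$

**Proposition 2.** *For each $K$ there are $\eta,C>0$ such that the following holds. If $Z$ is an $\eta$-flat set containing a list with $p_1=0$ and $\delta\le1$, then there is $P\in\mathcal H_{4K}$ with $\|P\|\le C$ and*

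$$
w\le P\le Cw\quad\text{on }Z.
$$

The polynomial $P$ is the dual certificate. Suppose $\mu$ is carried by the list, $\nu\ge0$ is compactly supported in $Z$, and $\sigma=\nu-\mu$. Since $P$ vanishes on the list, $\int w\,d|\sigma|\le\int P\,d\sigma$. The two propositions therefore give

$$
\mathcal W_{4K}(\sigma)+\int w\,d|\sigma|\le C\,m_{4K}(\sigma). \tag{4}
$$

These statements apply near each point of $X$. At depth $z_0$, replace $(\tau_l,v_l)$ by $(c_l\tau_l,c_l^2v_l)$, where $c_l=|v_l'(z_0)|^{-1/2}$. This preserves caloric functions and degrees, and changes distances by bounded factors. The tangent of the calibration becomes $(1,-1)$, so a small piece of $X$ is $\eta$-flat. Local arguments on $X$ are understood in these coordinates.

### B. Interpolation and Squares on $V$

For $\theta\in\mathbb C$, let $\zeta_\theta(t)=(1+\theta)t_1+(1-\theta)t_2$. For a polynomial $f$ in one variable and $p=(\tau,(b,-b))\in V$, put

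$$
f_p(\zeta)=\big[e^{2\theta b\,\partial^2}f\big](\zeta_\theta(\tau)+\zeta).
$$

The extension of $f\circ\zeta_\theta$ takes the value $f_p(\zeta_\theta(t))$ at $p+(t,0)$.

**Lemma 1.** *Let $q_1,\dots,q_m\in V$ be distinct. Let $n_1,\dots,n_m$ be positive integers with sum $n$, at most one of them odd. For all but at most $n^2$ values of $\theta$, the map $f\mapsto(f_{q_i}\bmod\zeta^{n_i})_i$ is a bijection on polynomials of degree less than $n$.*

*Proof.* The determinant is a polynomial in $\theta$ of degree at most $n^2$. We show that it is nonzero for small $\theta>0$.

Let $\mathcal P_n$ denote the polynomials in $\lambda$ of degree less than $n$. Call a space of power series *normal of dimension $n$* if it has a basis $\lambda^k+O(\lambda^n)$, $0\le k<n$. Write $q_i=(\tau^{(i)},(b_i,-b_i))$ and $\zeta_\theta(\tau^{(i)})=s_i+\theta s_i'$. Applying the map to the generating function $e^{\lambda\zeta}$ shows that the determinant is nonzero exactly when

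$$
\sum_i\exp\big(s_i\lambda+\theta s_i'\lambda+2\theta b_i\lambda^2\big)\,\mathcal P_{n_i} \tag{5}
$$

is normal of dimension $n$. We use three facts, in which the $c_i$ are distinct.

(i) The space $\sum_ie^{c_i\lambda}\mathcal P_{n_i}$ is normal for any $n_i$. It is the solution space of a constant-coefficient differential equation of order $n$.

(ii) The space $\sum_ie^{c_i\lambda^2}\mathcal P_{n_i}$ is normal if at most one $n_i$ is odd. Indeed, its even and odd parts have dimensions $\lceil n/2\rceil$ and $\lfloor n/2\rfloor$, and (i) applies to each in the variable $\lambda^2$.

(iii) Suppose $E_\theta\to E$ as $\theta\to0$, meaning that suitable bases converge coefficientwise, and $E$ is normal of dimension $n$. Then $E_\theta$ is normal for small $\theta$, and its basis $\lambda^k+O(\lambda^n)$ converges. Hence substituting $\sqrt\theta\lambda$ for $\lambda$ produces spaces that converge to $\mathcal P_n$.

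Now fix $(s,b)$ and sum over the indices with $(s_i,b_i)=(s,b)$. By (i) and (iii), $\sum e^{\sqrt\theta s_i'\lambda}\mathcal P_{n_i}\to\mathcal P_{n(s,b)}$, where $n(s,b)$ is the sum of these $n_i$. Multiply by $e^{2b\lambda^2}$ and sum over $b$. The limit is normal by (ii), so (iii) gives

$$
\sum_{i:\,s_i=s}\exp\big(\theta s_i'\lambda+2\theta b_i\lambda^2\big)\mathcal P_{n_i}\to\mathcal P_{n(s)},\qquad n(s)=\sum_bn(s,b).
$$

Thus (5) converges to $\sum_se^{s\lambda}\mathcal P_{n(s)}$, which is normal by (i). ∎

For purely imaginary $\theta$, let $H_K^\theta$ be the extension of $|\zeta_\theta|^{4K}$. It is homogeneous of degree $4K$. Below, *most* $\theta$ means all but a number bounded in terms of $K$ alone.

**Lemma 2.** *Let $q_1,\dots,q_m\in V$ be distinct, and let the integers $K_i\ge1$ have sum $K$.*

*(a) The map $h\mapsto(T^{q_i}_{4K_i-1}h)_i$ from $\mathcal H_{4K-1}$ to $\prod_i\mathcal H_{4K_i-1}$ is onto.*

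*(b) For most imaginary $\theta$ there is $G^\theta\in H_K^\theta+\mathcal H_{4K-1}$, nonnegative on $V$, such that*

$$
T^{q_i}_{4K_i}G^\theta=c_i^\theta H^\theta_{K_i}(\cdot-q_i),\qquad c_i^\theta>0.
$$

*At each $p\in V\setminus\{q_1,\dots,q_m\}$, we have $G^\theta(p)>0$ for most $\theta$. Likewise $H_K^\theta\ge0$ on $V$, and at each nonzero $p\in V$ it is positive for most $\theta$.*

*Proof.* (a) Choose $4K$ distinct real $\theta$ for which Lemma 1 holds with $n_i=4K_i$. For each $l<4K$, the corresponding powers $\zeta_\theta^l$ span the homogeneous polynomials of degree $l$. The prescribed Taylor polynomials in $\tau$ are therefore sums of polynomials in these $\zeta_\theta$. Interpolate for each $\theta$ separately and add the extensions.

(b) By Lemma 1 with $n_i=2K_i$, for most $\theta$ there is a monic $f$ of degree $2K$ with $f_{q_i}=\gamma_i\zeta^{2K_i}+O(\zeta^{2K_i+1})$. Apply the lemma again with one $n_i$ increased by one, or with $p$ added as a node of multiplicity one. Since $f\ne0$, this shows that $\gamma_i\ne0$ and $f_p(0)\ne0$ for most $\theta$.

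Let $G^\theta$ be the extension of $|f\circ\zeta_\theta|^2$. Apply $\partial_1^2-\partial_2^2$ to a polynomial in $\zeta_\theta$ times a polynomial in $\overline{\zeta_\theta}$. The cross term has coefficient $2(|1+\theta|^2-|1-\theta|^2)$, which is zero for imaginary $\theta$. Consequently the extension factors on $V$:

$$
G^\theta(p+(t,0))=|f_p(\zeta_\theta(t))|^2,\qquad p\in V.
$$

This proves the claims, with $c_i^\theta=|\gamma_i|^2$. The statement about $H_K^\theta$ is the case $m=1$, $q_1=0$, $f=\zeta^{2K}$. ∎

### C. Clusters of Sources

We use the following decomposition repeatedly. Given a bounded sequence of lists, indexed by $j$, pass to a subsequence along which all entries converge. Let $q_1,\dots,q_m$ be the distinct limits, with multiplicities $K_i$. The entries tending to $q_i$ form a sublist with first entry $a_i$, weight $w_i$ and radius tending to zero.

Fix $r_0\le1/2$ so that the balls $B(q_i,2r_0)$ are disjoint, and put $B_i=B(a_i,r_0)$. We suppress the dependence of $a_i,w_i,w,B_i$ on $j$. Uniformly for large $j$,

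$$
w\asymp w_i\ \text{ on }B_i,\qquad w\asymp(1+|p|_*)^{4K}\ \text{ off }\textstyle\bigcup_iB_i. \tag{6}
$$

If the lists have $p_1=0$ and radius one, and are $\eta_j$-flat with $\eta_j\to0$, then $q_i\in V$ and every $K_i<K$. This permits induction on $K$.

**Lemma 3.** *For each $K$ there are $\eta,C>0$ such that every $\eta$-flat list with $p_1=0$ and radius $\delta$ admits a linear map $J$, from real caloric functions near $B(0,2\delta)$ to $\mathcal H_{4K-1}$, with the following property. Let $r>0$ with $r\ge2\delta$, let $u$ be caloric near $B(0,r)$, and put $[u]_r=\|u\circ D_r\|_{C^{4K}(B(0,1))}$. Then*

$$
|u-Ju|\le Cr^{-4K}[u]_r\,w\quad\text{on }B(0,r), \tag{7}
$$

$$
\|(Ju-T^0_{4K-1}u)\circ D_r\|\le C(\delta/r)[u]_r. \tag{8}
$$

*Proof.* Write $T=T^0_{4K-1}$. If $\delta=0$, take $J=T$ and use Taylor's theorem. This covers $K=1$. Otherwise, dilate so that $\delta=1$. It is enough to find a linear $J_0$ such that, when $\|u\|_{C^{4K}(B(0,2))}\le1$,

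$$
\|J_0u\|\le C,\qquad |u-J_0u|\le Cw\ \text{ on }B(0,2). \tag{9}
$$

To see this, set $J=T+J_0(1-T)$ and normalize $[u]_r=r^{4K}$. By Taylor's theorem, $u-Tu$ is bounded in $C^{4K}(B(0,2))$ and is $O(|p|_*^{4K})$ on $B(0,r)$. So $Ju-Tu$ has bounded coefficients and degree below $4K$, which gives (8). Estimate (7) follows from (9) on $B(0,2)$, and from $w\ge(|p|_*/2)^{4K}$ outside it.

Suppose that no $\eta,C$ give (9). Take $\eta_j$-flat lists, with $\eta_j\to0$, whose best constants tend to infinity, and decompose them as above. By induction each sublist has a map $J_i$, centered at $a_i$. By (8), the maps $h\mapsto(J_ih)_i$ on $\mathcal H_{4K-1}$ converge to the surjection of Lemma 2(a). For large $j$, they therefore have uniformly bounded right inverses $R_j$.

Put $J_0u=R_j((J_iu)_i)$. This is bounded, and $J_i(u-J_0u)=0$. Estimate (7) for the sublists, together with (6), gives (9) with a constant independent of $j$. This is a contradiction. ∎

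We record a consequence for the sublists. Suppose caloric polynomials $u_j$ of bounded degree converge to $u$, and $T_{4K_i}^{q_i}u=0$. For fixed $r\le r_0$, the norm $[u_j]_r$ centered at $a_i$ has a limit of size $O(r^{4K_i+1})$. Hence (7) and (8) give

$$
J_iu_j\to0,\qquad |u_j-J_iu_j|\le(Cr+o(1))\,w_i\ \text{ on }B(a_i,r). \tag{10}
$$

*Proof of Proposition 1.* Put $S=m_{4K-1}(\sigma)+\int w\,d|\sigma|$. We use induction on $K$.

First let $\delta=1$. As in Lemma 3, it suffices to obtain a uniform constant along a decomposed sequence with $\eta_j\to0$. For $h\in\mathcal H_{4K_i-1}$ with $\|h\|\le1$, put $h'=R_j(0,\dots,J_ih,\dots,0)$. By (6) and (7), $|h'-1_{B_i}h|\le Cw$ everywhere. Thus $m_{4K_i-1}(\sigma|_{B_i})\le CS$. The balls have diameter at most one, so induction gives

$$
\mathcal W_{4K}(\sigma)\le\sum_i\mathcal W_{4K_i}(\sigma|_{B_i})+|\sigma|\Big(\mathbb R^4\setminus\bigcup_iB_i\Big)\le CS.
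$$

For $0<\delta<1$, dilation gives a plan of transport cost at most $CS$ whose unmatched part $\kappa\le|\sigma|$ satisfies $\delta^{4K}\|\kappa\|_{TV}\le CS$. For $\delta=0$, the empty plan has these properties. Since $|p|_*^{4K}\le C(\delta^{4K}+w)$, we get $\int|p|_*^{4K}d\kappa\le CS$. Match the remaining positive and negative mass arbitrarily, as far as possible. This costs at most $CS$ and leaves mass $|\sigma(\mathbb R^4)|\le S$. ∎

### D. Construction and Validation of the Dual Certificate

*Proof of Proposition 2.* We prove the following by induction on $K$.

**Claim.** Let $Z_j$ be $\eta_j$-flat, with $\eta_j\to0$, and contain a list with $p_1=0$ and radius $\delta_j\le1$. Let $\Theta$ be a finite set of imaginary numbers. Along a subsequence, there are constants $c,C>0$ and, for most $\theta\in\Theta$, polynomials $P_j^\theta$ such that:

1. $P_j^\theta-H_K^\theta$ belongs to $\mathcal H_{4K-1}$ and has norm at most $C\delta_j$;
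2. $-o(1)\,w\le P_j^\theta\le Cw$ on $Z_j$;
3. at each $p\in Z_j$, we have $P_j^\theta(p)\ge cw(p)$ for most $\theta$.

Our polynomials will vanish on the lists. Since $\Theta$ is finite, properties 2 and 3 can be checked along sequences. It suffices that any sequence of points $p^{(j)}\in Z_j$ off the lists has a subsequence on which the ratios $P_j^\theta(p^{(j)})/w(p^{(j)})$ have finite nonnegative limits, positive for most $\theta$.

After dilating and passing to a subsequence, either all $\delta_j=0$ or all $\delta_j=1$. In the first case, which includes $K=1$, take $P_j^\theta=H_K^\theta$. By homogeneity, the ratios converge along a subsequence to $H_K^\theta(\bar p)$, where $\bar p\in V$ and $|\bar p|_*=1$. Lemma 2(b) applies.

*Construction.* Let $\delta_j=1$ and decompose the lists. Induction supplies polynomials $P_{ij}^\theta$ for the sublists. By property 1, they converge to $H^\theta_{K_i}(\cdot-q_i)$. Retain those $\theta$ for which all of them exist and Lemma 2(b) holds. With $R_j$ as in Lemma 3, define

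$$
u_{ij}=G^\theta-c_i^\theta P_{ij}^\theta,\qquad P_j^\theta=G^\theta-R_j\big((J_iu_{ij})_i\big).
$$

The limit of $u_{ij}$ has zero Taylor polynomial of degree $4K_i$ at $q_i$. By (10), $P_j^\theta\to G^\theta$, and property 1 holds. The difference $P_j^\theta-c_i^\theta P_{ij}^\theta$ has the same limit as $u_{ij}$ and is annihilated by $J_i$. A second use of (10) gives

$$
|P_j^\theta-c_i^\theta P_{ij}^\theta|\le(Cr+o(1))\,w_i\quad\text{on }B(a_i,r). \tag{11}
$$

In particular, $P_j^\theta$ vanishes on the list.

*Validation.* Along a subsequence, one of three cases occurs.

- If $p^{(j)}\to q_i$, then $w/w_i$ tends to a positive constant. By (11), with $r$ arbitrarily small, the limiting ratio is a positive multiple of that of $P_{ij}^\theta/w_i$. Induction applies.
- If $p^{(j)}$ tends to another point $p$, then $p\in V$. The limiting ratio is a positive multiple of $G^\theta(p)$, and Lemma 2(b) applies.
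- If $|p^{(j)}|_*\to\infty$, the limiting ratio is $H_K^\theta(\bar p)$ for some $\bar p\in V$ with $|\bar p|_*=1$. Lemma 2(b) applies again.

This proves the Claim.

If Proposition 2 failed, there would be counterexamples with $\eta_j\to0$ and best constants tending to infinity. Apply the Claim with $\Theta$ larger than the total number of exceptions. Then $\sum_\theta P_j^\theta$ has bounded coefficients and lies between $(c-o(1))w$ and $Cw$ on $Z_j$, a contradiction. ∎

### E. Interference between Different Depths

Proposition 2 is local. The next lemma excludes cancellation between distant parts of the specimen. In it, distances are Euclidean, and a function *vanishes to order $n$* if its derivatives of order less than $n$ vanish. We call these derivatives its *jet*.

**Lemma 4.** *Let $Q\subset X$ be finite and $n\ge1$. Let $\rho$ be a positive measure on $X\setminus Q$ with $\int\operatorname{dist}(p,Q)^n\,d\rho<\infty$, where $\operatorname{dist}(p,\emptyset)=1$. If $\int h\,d\rho=0$ for every caloric polynomial $h$ vanishing to order $n$ on $Q$, then $\rho=0$.*

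*Proof.* We use induction on the number of depths in $Q$. If $Q$ is empty, take $h=1$. Otherwise, let $z^*$ be the largest depth in $Q$ and put $v^*=v(z^*)$. Let $Q^*$ be the part of $Q$ at that depth, and let $Q'=Q\setminus Q^*$.

For a compact box $\mathcal D\subset\mathbb R^4$ containing $Q$ and the support of $\rho$, let $\mathcal S$ be the closure of the caloric polynomials in $C^n(\mathcal D)$. It contains the real and imaginary parts of every $e_\xi$.

The hypothesis extends to each $u\in\mathcal S$ vanishing to order $n$ on $Q$. Indeed, the jets of approximating polynomials can be removed by subtracting elements, tending to zero, of a fixed finite-dimensional space. The approximation error is then $o(1)\operatorname{dist}(\cdot,Q)^n$.

*Step 1: there is no mass at depths greater than $z^*$.* Take $u=e_{(\lambda,0)}$ with $\lambda\to+\infty$. Subtract a caloric polynomial $h_\lambda$, from a fixed finite-dimensional space, with the same jets on $Q$. Its size is at most $\exp(v_1^*\lambda^2/2+O(\lambda))$. For $\kappa>0$, Taylor's theorem on $\mathcal D\cap\{v_1\le v_1^*+\kappa\}$ gives

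$$
|u-h_\lambda|\le\exp\big((v_1^*+\kappa)\lambda^2/2+O(\lambda)\big)\operatorname{dist}(\cdot,Q)^n .
$$

The rest of $X$ has finite measure, and $\int(u-h_\lambda)\,d\rho=0$. Hence

$$
\int_{\{v_1>v_1^*+\kappa\}}u\,d\rho\le\exp\big((v_1^*+\kappa)\lambda^2/2+O(\lambda)\big).
$$

This forces $\rho\{v_1\ge v_1^*+2\kappa\}=0$ for every $\kappa>0$.

*Step 2: there is no mass at depths less than $z^*$.* By Step 1 and (A), we can choose $\mathcal D$ inside $\{v_2\ge v_2^*\}$. Let $Y$ be the set of $\tau_2$-coordinates of $Q^*$, and put

$$
\mathcal L=\{p\in X:v=v^*,\ \tau_2\in Y\}.
$$

Choose smooth $\chi_k:\mathbb R\to[0,1]$, equal to one near $Y$, whose supports shrink to $Y$. For a caloric polynomial $h$, define

$$
h_k(\tau,v)=\mathbb E\big[(1-\chi_k(N))\,h(\tau_1,N,v_1,v_2^*)\big],\qquad N\sim\mathcal N(\tau_2,\,v_2-v_2^*).
$$

Without the cutoff, this formula returns $h$. The difference $h-h_k$ is a finite sum of products. In each, one factor is a caloric polynomial in $(\tau_1,v_1)$, and the other is an integral of $e^{\mathrm i\omega\tau_2-\omega^2(v_2-v_2^*)/2}$ against a Schwartz function of $\omega$. Thus $h_k\in\mathcal S$.

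The function $h_k$ vanishes to every order on $\mathcal L$. It converges boundedly to $h$ on $(X\cap\mathcal D)\setminus\mathcal L$, and with all derivatives uniformly near $Q'$.

For $u\in\mathcal S$ vanishing to order $n$ on $Q^*$, choose $\Pi u\in\mathcal S$ with the same jets on $Q$, depending only on those jets and linearly on them. Then

$$
\int(h_k-\Pi h_k)\,d\rho=0. \tag{12}
$$

First take $h=1$, so that $h_k\ge0$. Let $U$ be a small neighborhood of $Q^*$. Uniformly in $k$, both $\Pi h_k$ on $U$ and $h_k-\Pi h_k$ off $U$ are $O(\operatorname{dist}(\cdot,Q)^n)$. By (12), $\int_Uh_k\,d\rho$ is bounded, and Fatou's lemma gives $\rho(U\setminus\mathcal L)<\infty$. So $\rho'=\rho|_{X\setminus\mathcal L}$ satisfies the integrability hypothesis for $Q'$.

Next let $h$ vanish to order $n$ on $Q'$. Then $\Pi h_k\to0$, and dominated convergence in (12) gives $\int h\,d\rho'=0$. By induction, $\rho'=0$.

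*Step 3.* We have shown that $\rho$ is carried by the largest depth in $Q$. Exchanging the two axes shows that it is also carried by the smallest. If these depths differ, then $\rho=0$. Otherwise, use the caloric polynomial that equals $\prod_{q\in Q}|\tau-\tau_q|^{2n}$ on $\{v=v^*\}$. It vanishes to order $n$ on $Q$ and is positive on the rest of that plane, so again $\rho=0$. ∎

### F. Proof of Theorem 1

The first statement is the case $L=K$ of the second. Suppose the second fails. Then there are $M_j\to\infty$ and admissible $\mu_j,\nu_j$ such that $\sigma_j=\nu_j-\mu_j$ satisfies

$$
\mathcal W_{4L}(\mu_j,\nu_j)>j\,\|\Phi_{M_j}\sigma_j\|_2 .
$$

Pass to a subsequence with a fixed number of atoms, and decompose the lists of atoms as in Section III-C. Let $Q=\{q_i\}$. The hypothesis gives $K_i\le L$. Take $r_0$ so small that each $X\cap B_i$ is flat enough for the local results, and that variances are bounded away from zero on $B_i$. Put

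$$
S_j=\int w\,d|\sigma_j|+\sum_im_{4K_i-1}(\sigma_j|_{B_i}).
$$

Proposition 1 and (6) give $\mathcal W_{4L}(\mu_j,\nu_j)\le CS_j$. Rescale the amplitudes so that $S_j=1$. Then $\|\Phi_{M_j}\sigma_j\|_2\to0$. We will reach a contradiction by showing that $S_j\to0$.

*All moments tend to zero.* By Lemma 3, $|\int u\,d\sigma_j|\le C\|u\|_{C^{4K}}$ for caloric $u$, with the norm taken on a fixed compact set on which the variances are positive. The entire functions $y_{\sigma_j}$ are therefore uniformly bounded on compact subsets of $\mathbb C^2$, and bounded by $Ce^{-c|t|^2}$ on $\mathbb R^2$.

Pixel averaging changes these functions by $O(1/M_j)$, so they tend to zero in $L^2(\Omega)$. By Montel's theorem and the identity theorem, they tend to zero everywhere. Dominated convergence now gives

$$
\int h\,d\sigma_j\to0\quad\text{for every caloric polynomial }h. \tag{13}
$$

*No mass remains away from $Q$.* On compact subsets of $X\setminus Q$, the measures $\sigma_j$ are bounded and eventually positive. Along a subsequence, they converge vaguely there to a positive measure $\rho$. Since $\int w\,d|\sigma_j|\le1$, we have $\int\operatorname{dist}(\cdot,Q)^{4K+1}d\rho<\infty$.

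Let $\varphi_{i,r}$ be a continuous cutoff with values in $[0,1]$, equal to one near $q_i$ and supported in $B(q_i,r/2)$. For a caloric polynomial $u$ with $T^{q_i}_{4K_i}u=0$, write

$$
\int\varphi_{i,r}u\,d\sigma_j=\int\varphi_{i,r}(u-J_iu)\,d\sigma_j+\int_{B_i}J_iu\,d\sigma_j-\int_{B_i}(1-\varphi_{i,r})J_iu\,d\sigma_j .
$$

By (10) and $S_j=1$, the first term is $O(r)+o(1)$ and the other two tend to zero. Thus

$$
\lim_{r\to0}\limsup_j\Big|\int\varphi_{i,r}u\,d\sigma_j\Big|=0. \tag{14}
$$

By (13) and (14), $\rho$ satisfies the hypotheses of Lemma 4 with $n=4K+1$. Hence $\rho=0$, and the mass of $|\sigma_j|$ outside any neighborhood of $Q$ tends to zero.

*The clusters decouple.* By Lemma 3, the functionals on $\mathcal H_{4K_i}$ given by $\sigma_j|_{B_i}$ are bounded. Along a subsequence, they converge to functionals $\Lambda_i$. Apply (14) to $h-T^{q_i}_{4K_i}h$. With (13) and $\rho=0$, this gives

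$$
\sum_i\Lambda_i\big(T^{q_i}_{4K_i}h\big)=0
$$

for every caloric polynomial $h$. The $i$th term has the form $(A_i(\partial_\tau)h)(q_i)$ for a polynomial $A_i$. Taking for $h$ the Taylor coefficients of $e_\xi$ in $\xi$, we obtain

$$
\sum_iA_i(\xi)\,e_\xi(q_i)\equiv0.
$$

The exponents are distinct polynomials in $\xi$ without constant term. Comparing growth along a generic real ray shows that every $A_i$ is zero. Therefore $m_{4K_i}(\sigma_j|_{B_i})\to0$.

Finally, (4) gives $\int_{B_i}w_i\,d|\sigma_j|\to0$. Every term of $S_j$ thus tends to zero, contradicting $S_j=1$. ∎

## IV. Identifiability, Measurement Counts and Sharpness

### A. Proof of Theorem 2

Suppose $v(z)\ge v(z')$ coordinatewise for some $z\ne z'$. Then $g_{v(z)}$ is the convolution of $g_{v(z')}$ with a possibly degenerate Gaussian measure, so uniqueness fails for one source. If there is no such pair, both coordinates of $v$ are injective. By continuity they are strictly monotone, necessarily in opposite directions.

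Conversely, let $v_1$ increase strictly and $v_2$ decrease strictly, and suppose $y_\nu=y_\mu$. Then $\int e_\xi\,d\nu=\int e_\xi\,d\mu$ for real $\xi$ by Tonelli's theorem, and for imaginary $\xi$ by Fourier transformation. Let $z^*$ be the largest depth in $\mu$. Taking $\xi=(\lambda,0)$ with $\lambda\to\infty$ shows that $\nu$ has no mass at greater depths. Thus $v_2\ge v_2(z^*)$ on both supports.

Now take $\xi=(\mathrm i\omega_1,\mathrm i\omega_2)$. Multiply the identity by $\exp(v_2(z^*)\omega_2^2/2-\mathrm i\omega_2c)$, average over $\omega_2\in[-R,R]$, and let $R\to\infty$. By dominated convergence, only the line $\{z=z^*,\tau_2=c\}$ contributes. Since $\omega_1$ is arbitrary, $\mu$ and $\nu$ agree on each such line.

Subtract the atoms of $\mu$ at depth $z^*$ from both measures and repeat. When $\mu$ is exhausted, the remaining positive measure has zero image and so vanishes. ∎

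### B. Proof of Theorem 3

(a) By compactness, it suffices to work near one point of $X$. Form a list of length $K$ in the common supporting set that contains the atoms of $\mu$. Center coordinates at its first point $a$, and suppose $\sigma=\nu-\mu$ and the list lie in $B(a,r/2)$.

The derivatives of order at most $4K$ of a one-dimensional Gaussian span the products of that Gaussian with polynomials of degree at most $4K$. A nonzero such product cannot integrate to zero on each of $4K+1$ disjoint open intervals, because it would vanish in each. The matrix of these integrals is therefore invertible.

Apply this along both axes. For each $h\in\mathcal H_{4K}$ with $\|h\|\le1$, we obtain a linear combination $u$ of the pixel responses such that $T_{4K}^au=h$. Its coefficients are bounded locally uniformly in $a$.

Taylor's theorem gives $[u-h]_r\le Cr^{4K+1}$. By Lemma 3, $\|J(u-h)\|\le Cr$ and $|u-h-J(u-h)|\le Crw$ on $B(a,r)$. Hence, using (4),

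$$
m_{4K}(\sigma)\le C\|\Phi_M\sigma\|_2+Cr\Big(m_{4K}(\sigma)+\int w\,d|\sigma|\Big)\le C\|\Phi_M\sigma\|_2+C'r\,m_{4K}(\sigma).
$$

For small $r$, absorb the last term and apply (4) again.

(b) After rescaling the axes and dilating, all of $X$ is $0$-flat and has diameter at most one. The moments of $y_\sigma$ of order at most $4K$ are the integrals of a basis of $\mathcal H_{4K}$ against $\sigma$. The assertion is therefore (4). ∎

### C. Examples Showing Sharpness

*Pixels.* Take $2K+1$ sources with the same depth and the same $\tau_2$. Their pixel images lie in a space of dimension $M$. If $M\le2K$, these images satisfy a nontrivial linear relation. Its positive and negative parts give distinct measures with the same data, and one of them has at most $K$ atoms.

*Noise.* Fix $\tau$ and, for small $h>0$, write

$$
\sum_{k=0}^{2K}(-1)^k\binom{2K}{k}\delta_{(\tau,kh)}=\nu_h-\mu_h,
$$

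where $\mu_h$ consists of the $K$ odd terms. If $v\in C^{2K}$, this finite difference has $\|\Phi_M(\nu_h-\mu_h)\|_2=O(h^{2K})$. The two supports are at depth distance $h$, so $\mathcal W_r(\mu_h,\nu_h)\ge ch^{r/2}$. Thus (3) fails with any index $r<4K$.

Moreover, $\nu_h$ solves (2) for the data $\Phi_M\nu_h$, which are the data of $\mu_h$ with noise $O(h^{2K})$. The finite difference of order $2K-1$ similarly gives two $K$-source signals at depth distance $h$ whose data differ by $O(h^{2K-1})$. This proves the lower bound for arbitrary algorithms.

*Moments.* For a linear calibration, use the difference of order $2K$ with equally spaced values of $v_1$. At fixed $\tau$, each element of $\mathcal H_{4K-1}$ restricts to a polynomial in $v_1$ of degree at most $2K-1$. The two images therefore have the same moments through order $4K-1$.

## V. Conclusions

For positive sources in a bounded specimen under astigmatic Gaussian blur, a convex program identifies locations and depths from finitely many pixels, however closely the sources cluster. Its depth error has the same noise exponent as one-dimensional positive super-resolution with a single known PSF. Two quantitative questions remain open: how $M_0$ grows with $K$ for a general calibration, and whether the lateral exponent can be improved from $1/(4K)$ to $1/(2K)$.
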